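\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MK}{\mathfrak{MK}_n}
\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\Jn}{\mathscr{J}_n}

\title{A Direct Proof of the Convergence of Max--Min Exponential Neural Network Operators in Orlicz Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pradhan and Soren on the modular convergence of Kantorovich-type max--min exponential neural network operators. The proof consists of one pointwise inequality and one integration. It needs no modular inequality between pairs of functions, no prior convergence theorem for continuous functions, and no rate of decay of the kernel. We obtain convergence in the Luxemburg norm for every measurable function with values in $[0,1]$. The printed statement of the theorem omits this restriction on the range, and we show that it is necessary as well as sufficient. The same inequality gives almost everywhere and uniform convergence.
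\end{abstract}

\section{Introduction}\label{sec1}

Neural network (NN) operators approximate a function by combining its samples, or its local means, with translates of a kernel built from a sigmoidal function. Linear operators of this kind were studied by Costarelli and Spigler \cite{CSp}, and their exponential sampling analogues by Bajpeyi and Kumar \cite{BK}. Following Bede et al.\ \cite{Bede}, one may replace the sum by a maximum, and also the product by a minimum. The first replacement leads to the Kantorovich max-product NN operators of Costarelli and Vinti \cite{CV}, which Costarelli and Sambucini \cite{CS} treated in Orlicz spaces. The two together lead to the max--min NN operators of Aslan \cite{As}, whose Kantorovich form is due to Aslan, De Marchi and Erb \cite{ADE}. Multivariate and Durrmeyer-type max--min operators are considered in \cite{YSD} and \cite{PSS}.

Pradhan and Soren \cite{PS} introduced the Kantorovich-type max--min exponential NN operators $\MK$ on a compact interval $\I\subset(0,\infty)$. Their main result \cite[Theorem 8]{PS} asserts that, for $\F$ in the Orlicz space $L^\eta_\mu(\I)$,
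\begin{equation}\label{goal}
\lim_{n\to\infty} I_\eta\big[\lambda(\MK\F-\F)\big]=0\qquad\text{for some }\lambda>0 .
\end{equation}
This must be read for $\F$ with values in $[0,1]$, which is the hypothesis of the results used in its proof \cite[Lemma 10 and Theorem 3]{PS}. Without a restriction the assertion is false: one always has $\MK\F\le1$, so \eqref{goal} fails for $\F\equiv2$. We prove \eqref{goal} for all measurable $\F$ with values in $[0,1]$, all convex $\varphi$-functions $\eta$ and \emph{every} $\lambda>0$. We also prove that the range condition is necessary, so nothing is lost by imposing it.

The closest earlier result is the $L^p$ convergence theorem of Aslan, De Marchi and Erb \cite[Theorem 3.4]{ADE}. It concerns $[0,1]$-valued functions and, apart from the last index, the same operator in the variable $\log z$. The arguments in \cite{CS,ADE,PS} all have three steps: uniform convergence for continuous functions, an estimate for the distance between the images of two functions, and a density argument. The middle step is delicate for max--min operators, which are not homogeneous. In \cite{ADE} it uses lattice inequalities, Jensen's inequality, an integral estimate based on polynomial decay of the kernel, and H\"older's inequality. In \cite{PS} it leaves a multiple of $\varepsilon(\lceil n\log b\rceil-\lfloor n\log a\rfloor)$ in the final bound, and this is unbounded in $n$ for fixed $\varepsilon$.

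We avoid this scheme and compare $\MK\F$ directly with $\F$. Terms of weight at most $\varepsilon$ contribute at most $\varepsilon$ to a maximum, however many there are. All other terms involve only values of $\F$ within logarithmic distance $R/n$, where $R$ depends on neither $n$ nor $\F$. The division into near and far indices is standard, and appears in \cite[Theorem 3.2]{ADE} and \cite[Theorem 3]{PS}. What we change is to keep the number of near indices bounded, so that a single integral controls them and continuity is not needed. The proof then ends like the classical one for approximate identities \cite[Theorem 8.14]{Fo}.

Section~\ref{sec2} fixes the notation and checks the kernel properties we use. Section~\ref{sec3} contains the pointwise inequality (Lemma~\ref{key}), the main theorem (Theorem~\ref{main}) and its converse. Section~\ref{sec4} applies the resulting error bound to particular activation functions.

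\section{Preliminaries}\label{sec2}

Throughout, $\I=[a,b]$ with $0<a<b$, $J=[\log a,\log b]$ and $L=\log(b/a)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

\subsection{Mellin Orlicz space}

Let $\eta:[0,\infty)\to[0,\infty)$ be a convex $\varphi$-function, that is, a continuous, nondecreasing, convex function which vanishes at $0$ and nowhere else. With $d\mu=dz/z$, put
\[
I_\eta[\F]=\int_a^b\eta(|\F(z)|)\,\frac{dz}{z}=\int_J\eta(|\F(e^x)|)\,dx .
\]
The space $L^\eta_\mu(\I)$ consists of the measurable $\F$ with $I_\eta[\lambda\F]<\infty$ for some $\lambda>0$. Such functions are integrable, since $\eta(u)\ge u\,\eta(1)$ for $u\ge1$. Modular convergence of $\F_n$ to $\F$ means that $I_\eta[\lambda(\F_n-\F)]\to0$ for some $\lambda>0$. Convergence in the Luxemburg norm is equivalent to the same relation for every $\lambda>0$.

We use the continuity of translations in $L^1$ \cite[Proposition 8.5]{Fo}: for locally integrable $f:\mathbb R\to\mathbb R$,
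\begin{equation}\label{trans}
\omega(f,\rho):=\sup_{|h|\le\rho}\int_J|f(x+h)-f(x)|\,dx\longrightarrow0\qquad(\rho\to0).
\end{equation}
This is clear for continuous functions, and follows in general by approximating $f$ in $L^1$ on a neighbourhood of $J$.

\subsection{Sigmoidal Activation and Kernel}

Let $\delta:\mathbb R\to\mathbb R$ be nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The kernel $\Psi_\delta$ is given by
\[
\Psi_\delta(e^t)=\psi(t):=\tfrac12\,[\delta(t+1)-\delta(t-1)],\qquad t\in\mathbb R .
\]
The assumptions in \cite{PS} are that $\delta(2)>\delta(0)$ and
\begin{itemize}
\item[$(\Delta1)$] $\delta-\frac12$ is odd;
\item[$(\Delta2)$] $\delta$ is of class $C^2$ and concave on $[0,\infty)$, or, in the nonsmooth variant, $\psi$ is nonincreasing on $[0,\infty)$;
\item[$(\Delta3)$] $\delta(t)=O(|t|^{-1-v})$ as $t\to-\infty$, for some $v>0$.
\end{itemize}
We make the same assumptions, except that $(\Delta3)$ is dropped. They enter the proofs only through the following familiar facts.

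\begin{lemma}\label{kernel}
We have $\psi\ge0$, $\psi(t)\to0$ as $|t|\to\infty$, and $\psi\ge c:=\psi(1)>0$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The first two claims hold because $\delta$ is nondecreasing with finite limits. Also $2c=\delta(2)-\delta(0)>0$. By $(\Delta1)$, $2\psi(t)=\delta(1+t)+\delta(1-t)-1$. Hence $\psi$ is even, and by $(\Delta2)$ it is concave on $[-1,1]$ or nonincreasing on $[0,1]$. In either case its minimum on $[-1,1]$ is $\psi(1)$.
\end{proof}

\section{Results for the Kantorovich-type max--min operator}\label{sec3}

\subsection{Definition}

Let $\F$ be integrable on $\I$ and write $f(x)=\F(e^x)$. For $n\ge2/L$, let $\Jn=\{\lceil n\log a\rceil,\dots,\lfloor n\log b\rfloor\}$. At the point $z=e^x$, $x\in J$, the operator of \cite{PS}, denoted there by $\MK^{(m)}$, is
\begin{equation}\label{op}
\MK\F(e^x)=\bigvee_{k\in\Jn}\big(m_k\wedge w_k(x)\big),
\end{equation}
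where
\[
m_k=n\int_{k/n}^{(k+1)/n}f(u)\,du,\qquad
w_k(x)=\frac{\psi(nx-k)}{\bigvee_{j\in\Jn}\psi(nx-j)} .
\]
The first cell $[k/n,(k+1)/n]$ lies in $J$. The last one extends beyond $\log b$, so the definition needs values of $\F$ outside $\I$, which \cite{PS} leaves unspecified. We let $f$ be continued outside $J$ by any fixed nonnegative locally integrable function, for instance by zero.

Some $j\in\Jn$ satisfies $|nx-j|\le1$, so the denominator of $w_k(x)$ is at least $c$. Therefore
\begin{equation}\label{weights}
0\le w_k(x)\le\frac{\psi(nx-k)}{c},\qquad \bigvee_{k\in\Jn}w_k(x)=1 .
\end{equation}
By Lemma~\ref{kernel}, for each $\varepsilon\in(0,1)$ there is $R>1$, depending only on $\varepsilon$ and $\psi$, such that
\begin{equation}\label{R}
\psi(t)\le c\,\varepsilon\qquad\text{whenever }|t|>R-1 .
\end{equation}

\begin{lemma}\label{key}
Let $\varepsilon$ and $R$ be as in \eqref{R}. If $x\in J$ and $0\le f(x)\le1$, then
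\[
|\MK\F(e^x)-f(x)|\le\varepsilon+D_n(x),\qquad\text{where }\
D_n(x):=\int_{-R}^{R}\big|f(x+t/n)-f(x)\big|\,dt .
\]
\end{lemma}

\begin{proof}
If $w_k(x)>\varepsilon$, then $|k-nx|\le R-1$ by \eqref{weights} and \eqref{R}, and the substitution $u=x+t/n$ gives
\[
|m_k-f(x)|\le\int_{k-nx}^{k-nx+1}\big|f(x+t/n)-f(x)\big|\,dt\le D_n(x).
\]
So each term of \eqref{op} is at most $\varepsilon$ or at most $f(x)+D_n(x)$. As $f(x)\ge0$, this proves the upper bound. For the lower bound take $k$ with $w_k(x)=1$. As $f(x)\le1$, its term satisfies $m_k\wedge1\ge f(x)-D_n(x)$.
\end{proof}

\subsection{Pointwise \& Uniform Convergence}

The next statement contains \cite[Theorem 3]{PS}. It is a by-product, and the main theorem does not depend on it. Recall that $x$ is a Lebesgue point of $f$ if $r^{-1}\int_{x-r}^{x+r}|f(u)-f(x)|\,du\to0$ as $r\downarrow0$. Almost every point has this property \cite[Theorem 3.20]{Fo}.

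\begin{theorem}\label{pointwise}
Let $\F:\I\to[0,1]$ be measurable. Then $\MK\F(e^x)\to\F(e^x)$ at every Lebesgue point $x\in J$ of $f$. If $\F$ is continued by its endpoint values, this includes every point of continuity, and the convergence is uniform when $\F$ is continuous on $\I$.
\end{theorem}

\begin{proof}
For fixed $R$, the quantity $D_n(x)=n\int_{x-R/n}^{x+R/n}|f(u)-f(x)|\,du$ tends to $0$ at each Lebesgue point, and does so uniformly if $f$ is uniformly continuous. Apply Lemma~\ref{key} and let $\varepsilon\to0$.
\end{proof}

\subsection{Convergence in Mellin Orlicz Space}

\begin{theorem}\label{main}
Let $\F$ be measurable with $0\le\F\le1$ almost everywhere on $\I$. Then, for every convex $\varphi$-function $\eta$ and every $\lambda>0$,
\[
\lim_{n\to\infty}I_\eta\big[\lambda(\MK\F-\F)\big]=0 .
\]
\end{theorem}

\begin{proof}
Every term of \eqref{op} is at most $1$ and the first is nonnegative, so $|\MK\F-\F|\le1$ almost everywhere. Convexity gives $\eta(\lambda s)\le\eta(\lambda)\,s$ for $0\le s\le1$. Take $\varepsilon$ and $R$ as in \eqref{R}. By Lemma~\ref{key} and Tonelli's theorem,
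\begin{equation}\label{bound}
I_\eta\big[\lambda(\MK\F-\F)\big]
\le\eta(\lambda)\int_J\big(\varepsilon+D_n(x)\big)\,dx
\le\eta(\lambda)\big(\varepsilon L+2R\,\omega(f,R/n)\big).
\end{equation}
Let $n\to\infty$, using \eqref{trans}, and then let $\varepsilon\to0$.
\end{proof}

This completes the proof of the main theorem. We now show that it covers every function for which \eqref{goal} is true.

\begin{theorem}\label{converse}
If a real-valued $\F\in L^\eta_\mu(\I)$ satisfies \eqref{goal}, then $0\le\F\le1$ almost everywhere on $\I$.
\end{theorem}

\begin{proof}
By Chebyshev's inequality, $\MK\F\to\F$ in measure. Since $\MK\F\le1$, we get $\F\le1$ almost everywhere. Since the weights are nonnegative,
\[
\MK\F\wedge0=\bigvee_{k\in\Jn}(m_k\wedge0)=:\gamma_n
\]
is constant on $\I$. These constants converge in measure to $\F\wedge0$. Hence $\gamma=\lim\gamma_n$ exists and $\F\wedge0=\gamma$ almost everywhere. It remains to show that $\gamma=0$.

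Suppose $\gamma<0$, so that $\F=\gamma$ almost everywhere on $\I$. Let $\theta_n$ be the fractional part of $n\log b$. The last cell meets $J$ in an interval of length $\theta_n/n$, and $f\ge0$ on the rest of that cell. Thus $\gamma_n\ge\gamma\theta_n$. If $\theta_n\ge\frac12$, then $1-\theta_{2n}=2(1-\theta_n)$. This doubling cannot continue forever in $(0,1]$, so $\theta_n<\frac12$ for infinitely many $n$. It follows that $\gamma\ge\gamma/2$, a contradiction.
\end{proof}

\begin{remark}
The sign of the continuation was used only in the last paragraph. For an arbitrary locally integrable continuation, Theorem~\ref{main} and its proof are unchanged, and the only other functions that can satisfy \eqref{goal} are the negative constants.

One may instead delete the last index from $\Jn$, as in \cite{ADE}. Under the assumptions made there, $\psi\ge\psi(2)>0$ on $[-2,2]$, and \eqref{weights} holds with $c=\psi(2)$. The same argument with $\eta(u)=u^p$ then proves \cite[Theorem 3.4]{ADE}.
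\end{remark}

\begin{remark}
Other ranges require a change of the operator; compare \cite[Remark 3.2]{ADE}. Let $\F\in L^\eta_\mu(\I)$ be arbitrary and choose $\lambda>0$ with $I_\eta[2\lambda\F]<\infty$. For $M>0$ put
\[
\F_M=(-M)\vee(\F\wedge M),\qquad T_{n,M}\F=2M\,\MK\Big(\frac{\F_M+M}{2M}\Big)-M .
\]
Convexity and Theorem~\ref{main} give
\[
\limsup_{n\to\infty}I_\eta\big[\lambda(T_{n,M}\F-\F)\big]\le\tfrac12\,I_\eta\big[2\lambda(\F_M-\F)\big],
\]
and the right side tends to $0$ as $M\to\infty$ by dominated convergence.
\end{remark}

\section{Examples of Activation Functions}\label{sec4}

Let $\F$ be as in Theorem~\ref{main}. For the ramp and three-level sigmoidal functions of \cite{PS}, $\psi$ vanishes outside $[-\frac32,\frac32]$. Hence $R=\frac52$ satisfies \eqref{R} for every $\varepsilon$, and \eqref{bound} yields
\[
I_\eta\big[\lambda(\MK\F-\F)\big]\le5\,\eta(\lambda)\,\omega\Big(f,\frac{5}{2n}\Big).
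\]

If $(\Delta3)$ holds, as it does for the logistic and hyperbolic tangent activations, then $\psi(t)\le\frac12\delta(1-|t|)=O(|t|^{-1-v})$. So \eqref{R} holds for large $R$ with $\varepsilon$ a constant multiple of $R^{-1-v}$. If also $\omega(f,\rho)=O(\rho^\tau)$ with $0<\tau\le1$, the choice $R=n^{\tau/(2+v+\tau)}$ bounds the modular error by $O\big(n^{-\tau(1+v)/(2+v+\tau)}\big)$. We do not claim that this rate is optimal.

Finally, $\delta(t)=\frac12+\frac1\pi\arctan t$ violates $(\Delta3)$ for every $v>0$, but all the results of Section~\ref{sec3} apply to it.

\section{Conclusions}

The modular convergence of $\MK$ follows by integrating the inequality of Lemma~\ref{key}. The kernel need only be nonnegative, bounded away from zero on $[-1,1]$, and vanishing at infinity. Modular convergence to $\F$, convergence to $\F$ in the Luxemburg norm, and the condition $0\le\F\le1$ almost everywhere are equivalent, whether or not $\eta$ satisfies the $\Delta_2$-condition.

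\end{document}
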